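# Optimal-Size Sparse Recovery in the ℓ₁ Norm with Sub-Logarithmic Time per Small Update

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study deterministic sparse recovery in the $\ell_1$ norm: from a short sketch of $x\in\mathbb R^n$, compute an approximation whose error is within a constant factor of the best $k$-term error. Let $L=\log(n/k)$. The Sparse Matching Pursuit scheme of Berinde, Indyk and Ružić has the optimal sketch length $O(kL)$, update time $O(L)$, and recovery time near-linear in $n$. Later schemes of optimal length recover faster, but they do not update faster, and their recovery time is not near-linear in $k$.

We improve both running times for streams of polynomially many integer updates of magnitude at most $2^{\sqrt{\log n}}$, on a word RAM. First, we give a binary matrix with $O(kL)$ rows and the same noise-tolerant guarantee, whose sketch can be maintained, with a buffer, in worst-case time $O(\sqrt L)$ per update. Second, we give a streaming algorithm that uses the optimal $O(kL)$ words of working memory, has amortized update time $O(\sqrt L\log(2L))$, and recovers in time $k\log^{O(1)}n$. This algorithm must see the stream, not only the final sketch. Both results use input-independent read-only tables of $O(kn^\beta)$ words, for any fixed $\beta>0$.

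## I. INTRODUCTION

A linear sketch represents a vector $x\in\mathbb R^n$ by the much shorter vector $Ax$. In compressed sensing the sketch is measured directly, possibly with noise. In data stream computing it is built up from increments and decrements to single coordinates. In both settings we want an approximation $x^*$ satisfying
$$\|x-x^*\|_1\le C\,\sigma(x),\qquad \sigma(x)=\min_{k\text{-sparse }x'}\|x-x'\|_1 .\tag{1}$$
We consider deterministic schemes, in which one matrix works for all $x$. Throughout, $1\le k\le n/2$, logarithms are binary, and $L=\log(n/k)$.

Guarantee (1) requires $\Omega(kL)$ rows [DIPW10]. Adjacency matrices of expanders attain this length [BGI+08]. Expander Matching Pursuit [IR08] and Sparse Matching Pursuit (SMP) [BIR08] decode them in time near-linear in $n$, and sublinear decoders followed [PS12], [GLPS17]. Figure 1 summarizes these results.

| Paper | Sketch size | Update time | Recovery time | Noise |
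|---|---|---|---|---|
| [BGI+08] | $kL$ | $L$ | LP | Y |
| [IR08] | $kL$ | $L$ | $nL$ | Y |
| [BIR08] | $kL$ | $L$ | $\tau\,nL$ | Y |
| [PS12] | $kL$ | $L\log k$ | $k(n/k)^\beta$ | Y |
| [GLPS17], $n^{\Omega(1)}\le k\le\sqrt n$ | $kL$ | $L$ | $k^{1+\beta}\log^{O(1)}n$ | |
| Theorem 1 | $kL$ | $\sqrt L$ | $\tau\,k(n/k)^\beta\log^{O(1)}n$ | Y |
| Theorem 2 (streams only) | $kL$ | $\sqrt L\log(2L)$, amortized | $k\log^{O(1)}n$ | |

*Fig. 1. Deterministic schemes of optimal size for guarantee (1), up to constant factors. Here $\beta>0$ is any constant and $\tau$ is the number of bits of relative precision. The last two rows assume small integer updates. The size in the last row is measured in words.*

Two costs remain in the earlier schemes. The first is the update time. An expander matrix with $O(kL)$ rows needs $\Omega(L)$ ones per column [Nac10], and every update touches all of them. The second is the polynomial overhead, $k^\beta$ or $(n/k)^\beta$, in the recovery time.

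We address both for updates of magnitude at most $2^{\sqrt{\log n}}$, which include the unit increments considered in [BIR08]. Theorem 1 keeps the sketch length and the guarantee of SMP, for all real signals and all noise vectors, and reduces the time per small update from $O(L)$ to $O(\sqrt L)$. Theorem 2 also removes the polynomial overhead from recovery, for streams of such updates. To our knowledge it is the first deterministic algorithm for these streams with optimal working memory, polylogarithmic update time and recovery time near-linear in $k$.

### A. Techniques and Related Work

Each column of our matrix is a constant number of random walks in a constant-degree graph on $O(k)$ vertices. We use this structure in three ways.

**Batched updates.** Given its starting vertex, a short stretch of a walk is described by few bits. Many pending updates therefore fit in one word and can be pushed through the graph together. The balance between packed scans and random accesses is the one Chan and Pătraşcu [CP10] used to count inversions. The closest earlier result is due to Alman and Yu [AY20]. They use buffering and fast matrix multiplication to maintain $\log n$ hash tables, with $\log^{o(1)}n$ buckets each, in time $O(\log^{0.582}n)$ per update. They allow word-sized increments, but our problem needs $\Theta(k)$ buckets per table. As in their work, buffering takes us outside the model of the non-adaptive lower bounds of [LNN15].

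**A trade-off between length and decoding time.** Each stretch of a walk carries a description of a stretch twice as long. The decoder guesses a short stretch and keeps doubling it. Guessing less takes less time and needs more rows. Storing links in the sketch is an idea of [GLPS17], also used in [LNNT16]. Coded bit tests appear in [GLPS10]. The iteration around our decoder is SMP [BIR08].

**Short counters for the long sketches.** When $\sigma(x)$ is large, small updates need a long time to spoil an approximation, so a slow decoder suffices. A similar observation drives [BEO22]. When $\sigma(x)$ is small, we need a fast decoder and hence more rows. But then the previous approximation predicts the high-order bits of most counters, so we store only the low-order bits. The few exceptions are recovered from a second layer, as in Counter Braids [LMP+08]. The counters shrink faster than their number grows, and the total size is $O(kL)$ words.

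## II. PRELIMINARIES AND FORMAL STATEMENT OF THE RESULTS

We write $H_k[y]$ for $y$ with all but $k$ entries of largest magnitude set to zero, and $y_U$ for $y$ with the entries outside $U$ set to zero. A median of a list is always taken to be an element of the list.

*Definition 1:* A bipartite graph with left degree $d$ is an *$(s,d,\epsilon)$-expander* if each set $S$ of at most $s$ left vertices has at least $(1-\epsilon)d|S|$ neighbors. We identify the graph with its adjacency matrix, whose columns are the left vertices. We write $\Gamma(i)$ for the neighbors of $i$.

We use a word RAM with $\Theta(\log n)$-bit words. When decoding real sketches, arithmetic and comparisons on reals have unit cost. Let $\ell=\lceil\sqrt{\log n}\,\rceil$. A *small update* adds an integer of magnitude at most $2^\ell$ to one coordinate. A *stream* is a sequence of $n^{O(1)}$ small updates, starting from $x=0$. Hidden constants may depend on this exponent and on a fixed $\beta\in(0,1/4]$.

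We need three published tools.

*Fact 1* (powers of the Margulis–Gabber–Galil graph; see [HLW06, Section 8]): For every $\lambda>0$ there is an integer $a\ge1$ with the following property. For each power of four $K$, there are permutations $\pi_\omega$ of $[K]$, $\omega\in\{0,1\}^a$, whose average permutation matrix is within $\lambda$, in operator norm, of the matrix with all entries $1/K$.

*Fact 2* ([Spi96], with padding): There are absolute constants $\kappa\in\mathbb N$ and $\delta>0$ such that, for every $r$, some $\mathbb F_2$-linear code $\{0,1\}^r\to\{0,1\}^{\kappa r}$ can be encoded, and decoded from a $\delta$ fraction of errors, in time $O(r)$.

*Fact 3* ([CPT15]): For fixed $\gamma>0$ and any $s\le n$, there is an $s$-wise independent family of functions from $[n]$ to strings of $O(\log n)$ bits, whose members are stored in $O(sn^\gamma)$ words and evaluated in $O(1)$ time.

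### A. Formal statement of the results

In both theorems the algorithms are deterministic and read fixed tables of $O(kn^\beta)$ words. The tables do not depend on the input. We obtain them by the probabilistic method.

**Theorem 1:** There is a binary $m\times n$ matrix $A$, with $m=O(kL)$ and $d=O(L)$ ones per column, that has the following properties.

(a) For any $x\in\mathbb R^n$, $\mu\in\mathbb R^m$ and integer $\tau\ge1$, given $b=Ax+\mu$, one can compute in time $\tau\,k(n/k)^\beta\log^{O(1)}n$ a $k$-sparse $x^*$ with
$$\|x-x^*\|_1\le C\big(\sigma(x)+\|\mu\|_1/d\big)+2^{-\tau}\|x\|_1 ,\tag{2}$$
where $C$ is an absolute constant.

(b) Under a stream of small updates, $Ax$ can be maintained in $O(m)$ words with worst-case update time $O(1+L/\sqrt{\log n})=O(\sqrt L)$. The last $O(m)$ updates may be pending. The exact vector $Ax$ is produced on demand in time $O(m\sqrt L)$.

**Theorem 2:** There is an algorithm for streams of small updates that uses $O(kL)$ words of working memory and amortized time $O(\sqrt L\log(2L))$ per update. Whenever it is queried, it outputs in worst-case time $k\log^{O(1)}n$ a $k$-sparse $x^*$ with $\|x-x^*\|_1=O(\sigma(x))$.

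The memory bound in Theorem 2 includes the space used during recovery. It is optimal for $k\le n/8$ and streams of length $n^2$; see Section V.

## III. THE ALGORITHM

**Parameters.** Put $C_1=24+\lceil2/\delta^2\rceil$, $C=4C_1+1$, $J=4C_1$, $\epsilon=1/J$ and $s=4k$. Choose $\lambda$ with $(2\lambda)^\epsilon\le1/4$, and take $a$ from Fact 1. Let $K$ be the least power of four with $K\ge s/\lambda$. Let $q$ be the least power of two with $q\ge L/\beta$. Thus $K=\Theta(k)$, $q=\Theta(L)$ and $q\ge4$.

**Walks.** A *walk* consists of a start $v_1\in[K]$ and steps $\omega_1,\dots,\omega_q\in\{0,1\}^a$. Its vertices are $v_1,\dots,v_q$, where $v_{j+1}=\pi_{\omega_j}(v_j)$. Each index $i$ receives $J$ independent uniformly random walks. Index $i$ *visits the cell* $(p,j,v)$ if its $p$-th walk has $v_j=v$.

We say that *indices fit* if $2aq\ge\lceil\log n\rceil$. In that case we draw the walks $s$-wise independently over $i$, using Fact 3. Otherwise $L\le(\beta/2)\log n$, so $n\le kn^{\beta/2}$. We then draw all walks independently and store them. For each $p$ we also store the indices sorted by the vertex sequence of their $p$-th walk.

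**Matrices.** For each power of two $R\le q$ we define a matrix $A_R$. Let $T=1+\log(q/R)$. Fix one walk of an index $i$. Each dyadic interval $I\subseteq[q]$ with $|I|\ge R$ has a *message* of $2a|I|$ bits:

- If $I\ne[q]$, the message lists the steps $\omega_j$ for $j$ in the dyadic parent of $I$.
- If $I=[q]$, it is the zero-padded binary name of $i$ when indices fit, and is zero otherwise.

Encode the message by Fact 2 and cut the codeword into $|I|$ *pieces* of $2a\kappa$ bits, one for each position in $I$. Every position receives $T$ pieces. Encoding their concatenation by Fact 2 gives the *label* of that position, which has $g=2a\kappa^2T$ bits.

Each cell has $2g$ rows, indexed by $(e,z)\in[g]\times\{0,1\}$. In every cell that $i$ visits, column $i$ has a one in row $(e,z)$ exactly when bit $e$ of its label there equals $z$. It has no other ones. The column sparsity and the number of rows are therefore
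$$d=Jqg=O(LT),\qquad m=2Kd=O(kLT).\tag{3}$$

**Recovery.** Given $c\in\mathbb R^m$, we *read* bit $e$ of a cell as the value $z$ for which row $(e,z)$ of $c$ has the larger magnitude, with ties going to $0$. Decoding these $g$ bits gives $T$ pieces. The recovery algorithm is in Figure 2.

> **Candidates**$(c)$. For each $p\in[J]$, each dyadic interval $I$ of length $R$, and each of the at most $K2^{aR}$ possible vertex sequences on $I$:
>
> 1. Read the cells along $I$, collect the pieces that belong to $I$, and decode its message.
> 2. If $I\ne[q]$, use the decoded steps and the maps $\pi_\omega^{\pm1}$ to extend the vertex sequence to the parent of $I$. Replace $I$ by its parent and go to step 1.
> 3. If indices fit, report the index named by the message, if any. Otherwise report all indices whose $p$-th walk has this vertex sequence.
>
> **Recover**$(b,\tau)$. Let $x^0=0$. For $j=1,\dots,\tau$:
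>
> 1. Let $c=b-A_Rx^{j-1}$ and $\mathcal L=\mathrm{Candidates}(c)\cup\operatorname{supp}x^{j-1}$.
> 2. Let $u^*_i=\operatorname{median}_{r\in\Gamma(i)}c_r$ for $i\in\mathcal L$, and $u_i^*=0$ otherwise.
> 3. Let $x^j=H_k[x^{j-1}+u^*]$.
>
> Return $x^\tau$.

*Fig. 2. SMP restricted to candidates found by doubling.*

### A. Main Lemmas

The next four lemmas are proved in Section IV.

**Lemma 3:** With positive probability, both of the following hold.

- The graph joining each index to the cells it visits is an $(s,Jq,\epsilon)$-expander.
- If indices do not fit, then for every $p$ and every vertex sequence, $O(\log n)$ indices have that sequence as their $p$-th walk.

Fix such walks. Any visited cell contains at least $g$ rows adjacent to its visitors, so every $A_R$ is an $(s,d,\epsilon)$-expander.

**Lemma 4:** Let $u$ be $s$-sparse and let $c=A_Ru+\mu$. The coordinates of $u$ not reported by $\mathrm{Candidates}(c)$ have total magnitude at most $\delta^{-2}(2\epsilon\|u\|_1+\|\mu\|_1/d)$.

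The next lemma is a form of Lemmas 4 and 5 of [BIR08].

**Lemma 5:** Let $A$ be any $(s,d,\epsilon)$-expander with $\epsilon\le1/8$. Let $c=Au+\mu$ and $|U\cup\operatorname{supp}u|\le s$. Then
$$\sum_{i\in U}\big|\operatorname{median}_{r\in\Gamma(i)}c_r-u_i\big|\le24\epsilon\|u\|_1+8\|\mu\|_1/d .$$

**Lemma 6:** Given $N$ small updates with sum $u$, where $N=n^{O(1)}$, the coordinates of $A_Ru$ can be output one by one in total time $O(N(1+d/\ell)+m)$, using $O(N+k)$ words of workspace. The tables for all values of $R$ together occupy $O(kn^\beta)$ words.

We now analyze recovery. The workspace bound matters for Theorem 2, where some matrices have more than $O(kL)$ rows.

**Lemma 7:** On input $b=A_Rx+\mu$, the output of $\mathrm{Recover}(b,\tau)$ satisfies (2). Given entrywise access to $b$, the algorithm uses time $\tau\,k2^{aR}\log^{O(1)}n$ and $O(kL)$ words of workspace.

*Proof:* Let $X=H_k[x]$ and $\eta=\sigma(x)+\|\mu\|_1/d$. Then $b=A_RX+\mu'$ with $\|\mu'\|_1\le d\eta$. In iteration $j$, put $u=X-x^{j-1}$, $y=x^{j-1}+u^*$ and $U=\operatorname{supp}X\cup\operatorname{supp}x^j$. The vector $x^j$ is a best $k$-sparse approximation of $y_U$. Hence, by Lemmas 4 and 5,
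$$\|X-x^j\|_1\le2\|y_U-X\|_1=2\|(u^*-u)_U\|_1\le2C_1(\epsilon\|u\|_1+\eta)=\tfrac12\|u\|_1+2C_1\eta .$$
Thus $\|X-x^\tau\|_1\le2^{-\tau}\|x\|_1+4C_1\eta$, which gives (2).

We store neither $c$ nor $\mathcal L$. For each cell we list its visitors from $\operatorname{supp}x^{j-1}$. If it has more than $g$ of them, we also store its $2g$ entries of $A_Rx^{j-1}$. There are $JqK$ cells and at most $Jqk$ visits, so this takes $O(kL)$ words. Any entry of $c$ can now be computed in polylogarithmic time.

Each guess in Candidates takes polylogarithmic time and $O(q)$ words, and reports $O(\log n)$ indices. We process indices as they are reported. Each median is found in $O(q)$ words by repeated scanning. A search tree holds the $k$ distinct indices with the largest $|y_i|$ seen so far. ∎

If $x$ is an integer vector with $\|x\|_1\le n^{O(1)}$ and $\mu=0$, all iterates are integer vectors of norm $n^{O(1)}$. After $O(\log n)$ iterations the last term of (2) is below one, so integrality gives
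$$\|x-x^*\|_1\le C\sigma(x).\tag{4}$$

*Proof of Theorem 1:* Take $A=A_R$, where $R$ is the largest power of two not exceeding $\max(1,\beta L/a)$. Then $T=O(1)$ and $2^{aR}=O((n/k)^\beta)$. The size bounds and part (a) follow from (3) and Lemma 7.

For (b), collect the updates in batches of $m$. By Lemma 6, a batch is added to the counters in time $O(m(1+L/\ell))$. Spread this work evenly over the arrival of the next batch. To produce $Ax$, finish both batches. ∎

### B. Near-linear recovery in a stream

We prove Theorem 2 by running several of the matrices side by side.

**Levels.** Let $R_0=1$, and let $R_1$ be the least power of two with $R_1\ge q/\log q$. Then let $R_{t+1}=2R_t$ until $R_h=q$. Write $A^{(t)}$, $T_t$, $d_t$ and $m_t$ for the matrix and parameters belonging to $R_t$. We have $T_0=1+\log q$ and $h\le1+\log\log q$. For $t\ge1$ we have $T_t=h-t+1$ and $R_t=q2^{t-h}$. Consequently
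$$\sum_{t\le h}T_t=O(\log q),\qquad\sum_{t<h}T_tR_{t+1}=O(q).\tag{5}$$

Let $P_t=\lceil k2^{aR_t}(\log 2n)^{c_0}\rceil$ for a sufficiently large constant $c_0$. For $t<h$ put
$$\Delta_t=2^\ell P_{t+1},\qquad E_t=(12C+15)\,h\Delta_t ,$$
and let $Q_t$ be the least power of two with $Q_t\ge2d_tE_t/k$. Then $\log Q_t=O(R_{t+1}+\ell)$.

Let $F$ be an $(s,d',\epsilon)$-expander with $m_0$ columns and $O(kd')$ rows, where $d'=O(\log(m_0/k))=O(\log q)$. Lemma 3, with $m_0$ in place of $n$, provides one. We store it in the tables, and pad shorter vectors with zeros before applying it.

An integer $k$-sparse vector $v$ of norm $n^{O(1)}$ is recovered exactly from $Fv$ by running Recover with all $m_0$ indices as candidates. Indeed, the proof of (4) applies with no index missed. This takes time $k\log^{O(1)}n$ and $O(kL)$ words.

**State.** Besides a buffer of $N=\lceil kL\rceil$ updates, the algorithm stores:

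- the sketch $A^{(h)}x$;
- for each $t<h$, the residues $A^{(t)}x\bmod Q_t$, packed into words, and the vector $FA^{(t)}x$;
- a $k$-sparse integer vector $y$, initially zero.

By (3) and (5), the residues occupy
$$\sum_{t<h}m_t\log Q_t=O\big(kL(q+\ell\log q)\big)=O(kL\log n)$$
bits. Everything else occupies $O(kL+hkd')=O(kL)$ words.

A *flush* applies Lemma 6 to the buffer at each level and empties the buffer. Each output coordinate is added at once to its counter and, for $t<h$, to $d'$ entries of $FA^{(t)}x$. By (5) the time is
$$\sum_{t\le h}O\big(N(1+d_t/\ell)+m_td'\big)=O\big(N(\log^2q+L\log q/\ell)\big)=O\big(N\sqrt L\log(2L)\big).\tag{6}$$

**Comparing approximations.** Define $\nu(y)=\|A^{(h)}(x-y)\|_1/d_h$. After a flush it can be computed from the state. For every $k$-sparse $y$,
$$\nu(y)\le\|x-y\|_1\le2\nu(y)+3\sigma(x).\tag{7}$$
The first inequality holds because each column has $d_h$ ones. For the second, inequality (9) below gives $\frac12\|H_k[x]-y\|_1\le\nu(y)+\sigma(x)$.

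> **Refresh**$(t)$.
>
> 1. Flush. If $t=h$, let $b=A^{(h)}x$ and go to step 4.
> 2. Let $\bar z$ be the vector with entries in $[-Q_t/2,Q_t/2)$ that is congruent to $A^{(t)}(x-y)$ modulo $Q_t$.
> 3. Recover a $k$-sparse $v$ from the sketch $FA^{(t)}x-F(A^{(t)}y+\bar z)$. Let $b=A^{(t)}y+\bar z+v$.
> 4. Run Recover for $A^{(t)}$ on $b$, with $O(\log n)$ iterations, obtaining $y'$.
> 5. If $\nu(y')<\nu(y)$, replace $y$ by $y'$.
>
> **Update.** Append the update to the buffer, and flush if the buffer is full. For each $t\ge1$, run Refresh$(t)$ once every $P_t$ updates.
>
> **Query.** Run Refresh$(0)$ and return $y$.

*Fig. 3. The streaming algorithm.*

The vectors $\bar z$ and $b$ are never written down. Their entries are computed on demand from the residues, from $v$, and from the representation of $A^{(t)}y$ used in Lemma 7.

Step 3 may return a wrong vector. We abandon a refresh if any number exceeds the bound $n^{O(1)}$ that holds in a correct run. Every refresh therefore takes $O(P_t)$ time and $O(kL)$ words.

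**Lemma 8:** Define $\gamma_t$ by $\gamma_t+1=(C+1)(1+1/h)^{h-t}$, so that $\gamma_t+1\le3(C+1)$. Immediately after any call of Refresh$(t)$, we have $\nu(y)\le\gamma_t\sigma(x)$.

*Proof:* We use downward induction on $t$. For $t=h$ the claim follows from (4), (7) and step 5.

Let $t<h$, and write $\sigma=\sigma(x)$. At most $P_{t+1}$ updates have arrived since the last Refresh$(t+1)$, or since the start, when $x=y=0$. These updates changed $\sigma$ by at most $\Delta_t$ and raised $\nu(y)$ by at most $\Delta_t$. Replacing $y$ never raises $\nu(y)$. So at the start of the call,
$$\nu(y)\le\gamma_{t+1}(\sigma+\Delta_t)+\Delta_t .$$
If $\sigma\ge h\Delta_t$, the right side is at most $\gamma_t\sigma$. The claim then holds whatever happens in steps 2–4.

Otherwise $\nu(y)\le6(C+1)h\Delta_t$, and (7) gives $\|x-y\|_1\le E_t$. The vector $z=A^{(t)}(x-y)$ has $\|z\|_1\le d_tE_t$. At most $2d_tE_t/Q_t\le k$ of its entries have magnitude $Q_t/2$ or more, so $z-\bar z$ is $k$-sparse.

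The sketch in step 3 equals $F(z-\bar z)$. Hence $v=z-\bar z$ and $b=A^{(t)}x$. By (4) and (7), $\nu(y')\le C\sigma\le\gamma_t\sigma$. ∎

*Proof of Theorem 2:* Lemma 8 with $t=0$, together with (7), gives the error bound. A query takes time $O(P_0)=k\log^{O(1)}n$. Periodic refreshes cost $O(h)$ amortized time per update. Flushes of a full buffer cost $O(\sqrt L\log(2L))$ per update by (6). The memory bound was checked above. ∎

## IV. PROOFS OF LEMMAS 3–6

Two standard observations are needed.

**Owners** [BGI+08]. Let $A$ be an $(s,d,\epsilon)$-expander and let $u$ be $s$-sparse. Order its support by non-increasing magnitude. The *owner* of a row is its first neighbor in this order. Let $\rho_r$ be the sum of $|u_i|$ over the other neighbors of row $r$. By expansion, the first $t$ support vertices have at most $\epsilon dt$ edges to rows they do not own. Summation by parts gives
$$\|\rho\|_1\le\epsilon d\|u\|_1 .\tag{8}$$
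The triangle inequality in each row then gives
$$\|Au\|_1\ge d\|u\|_1-2\|\rho\|_1\ge(1-2\epsilon)d\|u\|_1 .\tag{9}$$

**Hitting probabilities** [AFWZ95]. Let $X_1,\dots,X_q\subseteq[K]$ have density at most $\alpha$, and let $Z\subseteq[q]$ be nonempty. A random walk satisfies
$$\Pr[v_j\in X_j\text{ for all }j\in Z]\le\alpha(\alpha+\lambda)^{|Z|-1}.\tag{10}$$
To see this, let $M$ be the transition matrix and $\Pi_j$ the coordinate projection onto $X_j$. Fact 1 gives $\|\Pi_{j'}M^{j'-j}\Pi_j\|\le\alpha+\lambda$ for $j<j'$. The probability equals $1/K$ times a product of $|Z|-1$ such matrices, evaluated between two indicator vectors of norm at most $\sqrt{\alpha K}$.

### A. Proof of Lemma 3

Put $D=Jq$. Fix a set of $t\le s$ indices and reveal their walks in order. Call a visit a *repeat* if an earlier index of the set visited the same cell. If the set fails to expand, at least $z=\lceil\epsilon Dt\rceil$ of its $Dt$ visits are repeats.

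Let $\alpha=t/K$, so that $\alpha/\lambda\le t/s\le1$. Any fixed collection of $z$ visits meets at least $z/q\ge t$ walks. Apply (10) to each of those walks, conditioned on the earlier ones. The probability that all $z$ visits are repeats is at most
$$(\alpha+\lambda)^z\Big(\frac{\alpha}{\alpha+\lambda}\Big)^t\le(2\lambda)^{\epsilon Dt}(t/s)^t\le4^{-Dt}(t/s)^t .$$
There are at most $2^{Dt}$ collections and at most $(en/t)^t$ sets. Since $en/s\le2^L$ and $D\ge96L$, expansion fails with probability at most $\sum_{t\ge1}2^{(L-D)t}<0.01$. This argument uses only $s$-wise independence.

Now suppose that indices do not fit, so all walks are independent. By (10), any given vertex sequence has probability at most $K^{-1}2^{1-q}\le1/n$. A given walk is thus shared by $r$ other indices with probability at most $1/r!$. A union bound over the $Jn$ walks, with a suitable $r=O(\log n)$, makes the failure probability smaller than $0.01$. ∎

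### B. Proof of Lemma 4

Call a visit of $i$ *bad* if more than $\delta g$ of the bits read in that cell differ from the label of $i$.

Suppose that at most $\delta^2d$ of the $d$ label bits of $i$ are misread. Then at most a $\delta$ fraction of its visits are bad, and the same is true within one of its walks. Start from $[q]$ and repeatedly pass to a half with no larger fraction of bad visits, stopping at length $R$. Every interval in this chain has at most a $\delta$ fraction of bad visits.

Candidates tries the correct vertex sequence on the shortest of these intervals. Whenever it holds the correct sequence on an interval of the chain, at most a $\delta$ fraction of the pieces are wrong. The message is then decoded correctly, and the sequence is extended correctly. By induction, $i$ is reported.

Let $f_i$ be the number of misread label bits of $i$. It remains to show that
$$\sum_if_i|u_i|\le2\epsilon d\|u\|_1+\|\mu\|_1 .$$
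Merge the two rows $(e,0)$ and $(e,1)$ of each cell. The resulting matrix consists of $g$ copies of the graph in Lemma 3, so it is an $(s,d,\epsilon)$-expander. Define owners and $\rho$ for this matrix. Misread bits of non-owners contribute at most $\|\rho\|_1$ to the sum.

Suppose the owner $i$ of a merged row $r$ has its bit misread. Let $r'$ be the original row containing $i$, and let $r''$ be the other one. Then $|c_{r''}|\ge|c_{r'}|$, so
$$|u_i|\le|c_{r'}-u_i|+|c_{r''}|\le\rho_r+|\mu_{r'}|+|\mu_{r''}| .$$
Owners therefore contribute at most $\|\rho\|_1+\|\mu\|_1$. Now apply (8). ∎

### C. Proof of Lemma 5

Put $w_r=\rho_r+|\mu_r|$. For $\theta>0$, let $S_\theta=\{i:|u_i|>\theta\}$ and $W_\theta=\{r:w_r>\theta\}$. Let $B_\theta$ be the set of $i\in U$ whose median differs from $u_i$ by more than $2\theta$.

Each $i\in B_\theta$ has at least $d/2$ rows with $|c_r-u_i|>2\theta$. Such a row lies in $W_\theta$ or is owned by a member of $S_\theta\setminus\{i\}$.

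Among the edges leaving $B_\theta\cup S_\theta$, at most $2\epsilon d(|B_\theta|+|S_\theta|)$ end in rows that have two or more neighbors in that set. The others end in distinct rows. Hence
$$\tfrac d2|B_\theta|\le2\epsilon d(|B_\theta|+|S_\theta|)+|W_\theta| ,$$
and so $|B_\theta|\le8\epsilon|S_\theta|+4|W_\theta|/d$. Integrating over $\theta$, half the total median error is at most $8\epsilon\|u\|_1+4\|w\|_1/d$. Inequality (8) completes the proof. ∎

### D. Proof of Lemma 6

We may assume that $n$ exceeds a suitable constant.

**Records.** A *tick* is a triple $(p,j,e)\in[J]\times[q]\times[g]$. Each tick accounts for $2K$ rows, and each column has a one in exactly one of them. For each $p$, order the ticks lexicographically and cut them into *runs* of $\ell$ ticks, the last possibly shorter. There are $O(1+d/\ell)$ runs.

The *record* of an update for a run contains its increment and, for each tick of the run, the label bit and the step $\omega_j$. A record has $O(\ell)$ bits. It contains neither the index nor a vertex.

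We process the runs in order. The record and starting vertex of an update are found in $O(1)$ time per run, as follows.

If indices do not fit, both are tabulated, in $n\log^{O(1)}n\le kn^{\beta/2}\log^{O(1)}n$ words.

If indices fit, Fact 3 supplies the start and all steps of the walk. Apart from the increment, the record is an $\mathbb F_2$-linear function of the $O(\log n)$ bits of the index and the steps. Cut these bits into $O(1)$ strings of at most $(\beta/2)\log n$ bits, look up the image of each, and add the images. The starting vertex of the next run is determined by the current starting vertex and record, through a table of $K2^{O(\ell)}$ entries.

There are polylogarithmically many tables, even over all runs and all $R$. Their total size is $O(kn^\beta)$.

**Packs.** A *pack* holds up to $f=\Theta(\ell)$ records in at most $(\beta/2)\log n$ bits. Given a pack and the position of a tick within its run, one table lookup returns:

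- the sum of the increments whose label bit is $0$, and the sum of those whose label bit is $1$;
- the $2^a$ smaller packs obtained by separating the records according to their step.

This table has $n^{\beta/2}\log^{O(1)}n$ words.

Each vertex holds a linked list of packs, all full except possibly the last. Appending a partial pack, while preserving this property, takes $O(1)$ shifts and masks. The lists contain at most $K+N/f$ packs in total.

**Processing a run.** First append each record to the list of its starting vertex. This takes time $O(N+K)$.

At tick $(p,j,e)$, scan the list of each vertex $v$ and add up the tabulated sums. The two totals are the entries of $A_Ru$ in rows $(e,0)$ and $(e,1)$ of cell $(p,j,v)$, and we output them. If $e=g$, also split each pack, and append the part with step $\omega$ to a new list at $\pi_\omega(v)$. Then discard the old lists. Every record is thus always held at the current vertex of its walk.

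Since $a$ is a constant, a tick costs $O(K+N/f)$. Summing over the $d$ ticks and the $O(1+d/\ell)$ runs gives time $O(N(1+d/\ell)+Kd)$. The workspace is $O(N+K)$ words. ∎

## V. DISCUSSION

**The memory bound is optimal.** We recall the argument of [DIPW10] in its deterministic form. For $k\le n/8$ there are $2^{\Omega(kL)}$ sets of size $k$ whose pairwise symmetric differences have size at least $k$.

Suppose an algorithm has approximation factor $C'$. Fix an integer $B>2C'+3$ and let $G=\lfloor\log_Bn\rfloor$. Insert $\sum_{t<G}B^t\mathbf 1_{S_t}$ by unit updates, with each $S_t$ from this family. The answer to a query is at distance less than $kB^{G-1}/2$ from $B^{G-1}\mathbf 1_{S_{G-1}}$, so it identifies $S_{G-1}$. Delete that term and repeat.

This uses at most $n^2$ updates and recovers all the sets from one memory state. The state therefore has $\Omega(kL\log n)$ bits.

**What is not proved.** The theorem of [BIR08] applies to every sufficiently good expander, whereas our running times need expanders built from walks. The faster updates need small increments, and the read-only tables are larger than the sketch. We have not optimized the constants and make no claim about practical performance.

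Theorem 2 relies on the approximation $y$ that it carries through the stream. We do not obtain recovery time $k\log^{O(1)}n$ from $O(kL)$ real linear measurements alone.

## REFERENCES

[AFWZ95] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 1995.

[AY20] J. Alman and H. Yu. Faster update time for turnstile streaming algorithms. *SODA*, 2020.

[BEO22] O. Ben-Eliezer, T. Eden, and K. Onak. Adversarially robust streaming via dense–sparse trade-offs. *SOSA*, 2022.

[BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[BIR08] R. Berinde, P. Indyk, and M. Ružić. Practical near-optimal sparse recovery in the L1 norm. *Allerton*, 2008.

[CP10] T. M. Chan and M. Pătraşcu. Counting inversions, offline orthogonal range counting, and related problems. *SODA*, 2010.

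[CPT15] T. Christiani, R. Pagh, and M. Thorup. From independence to expansion and back again. *STOC*, 2015.

[DIPW10] K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

[GLPS10] A. Gilbert, Y. Li, E. Porat, and M. Strauss. Approximate sparse recovery: optimizing time and measurements. *STOC*, 2010.

[GLPS17] A. Gilbert, Y. Li, E. Porat, and M. Strauss. For-all sparse recovery in near-optimal time. *ACM Trans. Algorithms*, 2017.

[HLW06] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 2006.

[IR08] P. Indyk and M. Ružić. Near-optimal sparse recovery in the L1 norm. *FOCS*, 2008.

[LMP+08] Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar, and A. Kabbani. Counter braids: a novel counter architecture for per-flow measurement. *SIGMETRICS*, 2008.

[LNN15] K. G. Larsen, J. Nelson, and H. L. Nguyễn. Time lower bounds for nonadaptive turnstile streaming algorithms. *STOC*, 2015.

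[LNNT16] K. G. Larsen, J. Nelson, H. L. Nguyễn, and M. Thorup. Heavy hitters via cluster-preserving clustering. *FOCS*, 2016.

[Nac10] M. Nachin. Lower bounds on the column sparsity of sparse recovery matrices. Undergraduate thesis, MIT, 2010.

[PS12] E. Porat and M. Strauss. Sublinear time, measurement-optimal, sparse recovery for all. *SODA*, 2012.

[Spi96] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory*, 1996.
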